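\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{The optimal strong law of large numbers for martingale arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the largest possible probability that the row sums of a martingale
triangular array cross a non-decreasing boundary, given $L^p$ bounds on the row
sums and on the changes between consecutive rows. This puts Atchad\'e's maximal
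inequality in an exact form. For bounds in any Orlicz norm, we also compute the
largest possible almost sure limit superior of the normalized row sums. In
particular, Atchad\'e's sufficient condition for the strong law is replaced by a
weaker series test, which is necessary and sufficient for the law to hold for
all arrays obeying the bounds. No regularity of the bounds is needed, and norm
bounds on the diagonal entries cannot improve the $L^p$ test. As an application,
the range of bandwidth exponents in Atchad\'e's theorem on kernel regression
grows from $(0,1/4)$ to $(0,1/2)$, and $1/2$ cannot be increased.
\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 60F15, 60G42; secondary 60E15, 62G08.

\noindent\textbf{Keywords and phrases:} Martingale arrays, Maximal inequalities,
Strong law of large numbers, Orlicz norms, Kernel regression.

\section{Optimal strong laws for martingale arrays}

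On a probability space $(\Omega,\F,\p)$, consider a martingale-difference array
$\{D_{n,i},\F_{n,i},\;1\le i\le n\}$, $n\ge1$. Thus row $n$ is integrable and
adapted to a filtration $(\F_{n,i})_{0\le i\le n}$ with $\F_{n,0}$ trivial, and
$\E(D_{n,i}|\F_{n,i-1})=0$. Put $M_0=0$ and
\[
M_n:=\sum_{i=1}^nD_{n,i},\qquad R_n:=\sum_{i=1}^{n-1}(D_{n,i}-D_{n-1,i}),
\]
so that $M_n=M_{n-1}+R_n+D_{n,n}$. We always assume that
$\F_{n,n}\subset\F_{n+1,n}$. This holds in particular when the rows have a
\emph{common filtration}, $\F_{n,i}=\F_i$. Then $\G_n:=\F_{n+1,n}$ is a
filtration for which $(M_n)$ is adapted, $(R_n)$ is predictable, and
\begin{equation}\label{drift}
\E(M_n|\G_{n-1})=M_{n-1}+R_n .
\end{equation}
Throughout, $c_1\ge c_2\ge\dots>0$. The question is what the sizes of $M_n$ and
$R_n$ imply about the almost sure behavior of $c_nM_n$.

For a single martingale one has $R_n=0$, and the standard tool is the inequality
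of Chow \cite{chow} and Birnbaum and Marshall \cite{bm}. For arrays, the
complete convergence theorems of \cite{gc,hl} estimate each row separately and
use no relation between rows. The closest earlier result that we know is the
following one, which does use such a relation. It was applied to adaptive Markov
chain Monte Carlo in \cite{af}. Write $S_{n,k}=M_n+\sum_{j=n+1}^kD_{j,j}$ for
$k\ge n$, and
\[
A_{n,N}^p=c_N^p\E|S_{n,N}|^p+\sum_{k=n}^{N-1}(c_k^p-c_{k+1}^p)\E|S_{n,k}|^p,
\qquad B_{n,N}=\Big\|\sum_{k=n+1}^Nc_k|R_k|\Big\|_p .
\]

\begin{theorem}[Atchad\'e \cite{atchade}]\label{old}
Suppose that the rows have a common filtration and let $p\ge1$. For $n\le N$ and
$\lambda>0$,
\begin{equation}\label{oldineq}
\lambda^p\,\p\Big(\max_{n\le k\le N}c_k|M_k|>\lambda\Big)\le2^p\big(A_{n,N}^p+B_{n,N}^p\big).
\end{equation}
Moreover $c_nM_n\to0$ almost surely if $\lim_kc_k\|S_{n,k}\|_p=0$ for each $n$ and
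\begin{equation}\label{oldcond}
\lim_{n\to\infty}\sum_{k\ge n}(c_k^p-c_{k+1}^p)\E|S_{n,k}|^p=0,\qquad
\sum_{n\ge1}c_n\|R_n\|_p<\infty .
\end{equation}
\end{theorem}

We give the exact form of the inequality in Theorem \ref{ineq}, and of the
strong law in Theorem \ref{limsup} and Corollary \ref{slln}. We use freely
Doob's inequalities, L\'evy's conditional Borel--Cantelli lemma, and the bound
\begin{equation}\label{burk}
\Big\|\sum_iD_i\Big\|_p\le C_p\Big(\sum_i\|D_i\|_p^{\bar p}\Big)^{1/\bar p},
\qquad p\ge1,\quad\bar p:=\min(p,2),
\end{equation}
for martingale differences $D_i$, which for $p>1$ follows from Burkholder's
inequality. See \cite[Chapter~2]{hh}.

Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and vanish exactly at $0$. Let
$\|Z\|=\inf\{b>0:\E\Phi(|Z|/b)\le1\}$ be the associated Orlicz norm. For
sequences $u,r$ of nonnegative numbers, $\A_\Phi(u,r)$ is the class of all
arrays, on any probability space, such that
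\[
\|M_n\|\le u_n,\qquad\|R_n\|\le r_n,\qquad n\ge1 .
\]
When $\Phi(x)=x^p$ we write $\A_p(u,r)$. We set $u_0=0$ and assume that
\begin{equation}\label{adm}
u_{n-1}\le u_n+r_n,\qquad n\ge1 .
\end{equation}
This is only a normalization. By (\ref{drift}), the true norms of any array
satisfy (\ref{adm}). So replacing $u_n$ by
$\inf_{k\ge n}(u_k+r_{n+1}+\dots+r_k)$ leaves the class unchanged, and it
enforces (\ref{adm}). With the convention $0/0=0$, define
\[
v_n:=(u_{n-1}-r_n)_+,\qquad\theta_n:=\frac{v_n}{u_{n-1}},\qquad
\Delta_n:=1-\frac{v_n}{u_n}.
\]
Then $\theta_n,\Delta_n\in[0,1]$, $\Delta_1=1$, and
\begin{equation}\label{theta}
\theta_nu_{n-1}=v_n=(1-\Delta_n)u_n,\qquad(1-\theta_n)u_{n-1}=\min(u_{n-1},r_n).
\end{equation}
If $\|M_{n-1}\|=u_{n-1}$, then $\|M_n\|\ge v_n$. Thus $\Delta_n$ is the fraction
of the allowance $u_n$ that is left for a new fluctuation.

\begin{theorem}\label{ineq}
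Let $p\ge1$, $1\le n\le N$, $\lambda>0$, and
\[
\Gamma_{n,N}:=c_n^pu_n^p+\sum_{k=n+1}^Nc_k^p\big(u_k^p-(u_{k-1}-r_k)_+^p\big).
\]
Every array in $\A_p(u,r)$ satisfies
\begin{equation}\label{weak}
\p\Big(\max_{n\le k\le N}c_k|M_k|\ge\lambda\Big)\le\min\big(1,\lambda^{-p}\,\Gamma_{n,N}\big)
\end{equation}
and, if $p>1$,
\begin{equation}\label{strong}
\E\Big[\max_{n\le k\le N}c_k^p|M_k|^p\Big]\le\Big(\frac p{p-1}\Big)^p\Gamma_{n,N}.
\end{equation}
For every choice of $p,n,N,\lambda,c,u,r$, equality holds in (\ref{weak}) for
some array in $\A_p(u,r)$ with a common filtration.
\end{theorem}

\begin{proof}
The variable $W_k:=(|M_{k-1}|-|R_k|)_+$ is $\G_{k-1}$-measurable, and
$\E(|M_k|\,|\G_{k-1})\ge W_k$ by (\ref{drift}). For $n\le k\le N$ put
\[
Q_k:=\sum_{j=n+1}^k\big(c_{j-1}^p|M_{j-1}|^p-c_j^pW_j^p\big),\qquad
Z_k:=\big(c_k^p|M_k|^p+Q_k\big)^{1/p}.
\]
Each $Q_k$ is nonnegative and $\G_{k-1}$-measurable. For $Q\ge0$, the map
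$x\mapsto(x^p+Q)^{1/p}$ is convex and increasing on $[0,\infty)$. Jensen's
inequality therefore gives, for $k>n$,
\[
\E(Z_k|\G_{k-1})\ge\big(c_k^pW_k^p+Q_k\big)^{1/p}=Z_{k-1}.
\]
So $(Z_k)$ is a submartingale, and $Z_k\ge c_k|M_k|$. Since
$|M_{j-1}|\le W_j+|R_j|$, we have $\|W_j\|_p\ge(\|M_{j-1}\|_p-r_j)_+$. The
function $f_j(x):=c_{j-1}^px^p-c_j^p(x-r_j)_+^p$ is non-decreasing on
$[0,\infty)$. Hence
\[
\E Z_N^p\le c_N^pu_N^p+\sum_{j=n+1}^Nf_j(\|M_{j-1}\|_p)
\le c_N^pu_N^p+\sum_{j=n+1}^Nf_j(u_{j-1})=\Gamma_{n,N}.
\]
Doob's inequalities for $(Z_k)$ give (\ref{weak}) and (\ref{strong}).

To construct an array, here and below, it is enough to give its row sums.
Indeed, let $(M_k)$ be centered and adapted to a filtration $(\F_k)$ with $\F_0$
trivial. The array $D_{k,i}:=\E(M_k|\F_i)-\E(M_k|\F_{i-1})$ has a common
filtration, its row sums are $M_k$, and
\begin{equation}\label{embed}
R_k=\E(M_k|\F_{k-1})-M_{k-1},\qquad D_{k,k}=M_k-\E(M_k|\F_{k-1}).
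\end{equation}

Let $a_n=u_n^p$, $a_k=u_k^p-v_k^p$ for $n<k\le N$, and $a_k=0$ for all other
$k$. Take disjoint events $E_k$ with
$\p(E_k)=c_k^pa_k/\max(\lambda^p,\Gamma_{n,N})$. These probabilities add up to
the right side of (\ref{weak}). Let $\eps_1,\eps_2,\dots$ be independent
symmetric signs, independent of the events. For $k\ge1$, let $\F_k$ be generated
by all the $E_j$ and by $\eps_1,\dots,\eps_k$, and set
\[
M_k=\theta_kM_{k-1}+\lambda c_k^{-1}\eps_k\one_{E_k}.
\]
The two terms have disjoint supports. Hence $c_k|M_k|=\lambda$ on $E_k$, and
$\E|M_k|^p\le\theta_k^p\E|M_{k-1}|^p+a_k$. As $M_k=0$ for $k<n$, induction and
(\ref{theta}) give $\|M_k\|_p\le u_k$ for all $k$. Finally
$R_k=-(1-\theta_k)M_{k-1}$, so $\|R_k\|_p\le r_k$ by (\ref{theta}).
\end{proof}

\begin{remark}\label{compare}
For $r=0$, (\ref{weak}) is the Chow--Birnbaum--Marshall inequality for
martingales. When $r_k\ge u_{k-1}$ for all $k$, it is the union bound. In
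general, summation by parts and (\ref{theta}) give
\begin{equation}\label{product}
\Gamma_{n,N}\le c_N^pu_N^p+\sum_{k=n}^{N-1}(c_k^p-c_{k+1}^p)u_k^p
+p\sum_{k=n+1}^N(c_ku_{k-1})^{p-1}c_k\min(u_{k-1},r_k).
\end{equation}
Compared with (\ref{oldcond}), the term $c_kr_k$ is truncated and multiplied by
the small factor $(c_ku_{k-1})^{p-1}$.

To make the comparison precise, let $u,r$ be the true norms of an array and put
$B'=\sum_{k=n+1}^Nc_kr_k$. Let $\nu$ be the measure on $\{n,\dots,N\}$ with
$\nu(\{k,\dots,N\})=c_k^p$. The first two terms on the right of (\ref{product})
add up to $\|u\|_{L^p(\nu)}^p$. We have
$u_k\le\|S_{n,k}\|_p+r_{n+1}+\dots+r_k$, and $\|S_{n,k}\|_p$ is non-decreasing
in $k$. So $c_ku_k\le A_{n,N}+B'$, and $\|u\|_{L^p(\nu)}\le A_{n,N}+B'$ by
Minkowski's inequality. Therefore
\begin{equation}\label{contains}
\Gamma_{n,N}\le(1+p)(A_{n,N}+B')^p .
\end{equation}
The same computation along each path, with H\"older's inequality and the bound
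$\|\max_kZ_k\|_p^{p-1}\le e\|Z_N\|_p^{p-1}$, shows that $z=\|Z_N\|_p$ satisfies
$z^p\le(A_{n,N}+B_{n,N})^p+epz^{p-1}B_{n,N}$. Thus
$z\le A_{n,N}+(1+ep)B_{n,N}$, and the submartingale $(Z_k)$ also yields
(\ref{oldineq}) up to the constant.

Domination by a submartingale is the method of \cite{chow,atchade}, and adding a
predictable term to cancel a drift is familiar from \cite{rs}. Doob's inequality
under a pathwise multiplicative bound on the drift is studied in \cite{eng}.
\end{remark}

We turn to almost sure behavior, for a general $\Phi$. Put
$\varphi(x)=1/\Phi(1/x)$ and $\varphi(0)=0$. This function is continuous and
increasing. Define
\[
\Sigma(\lambda):=\sum_{n\ge1}\Delta_n\,\varphi\Big(\frac{c_nu_n}\lambda\Big),
\qquad\Lambda:=\inf\{\lambda>0:\Sigma(\lambda)<\infty\}\in[0,\infty].
\]

\begin{theorem}\label{limsup}
Suppose that $c_n\to0$. Every array in $\A_\Phi(u,r)$ satisfies
\[
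\limsup_{n\to\infty}c_n|M_n|\le\Lambda\quad\text{almost surely.}
\]
Equality holds almost surely for some array in $\A_\Phi(u,r)$ with a common
filtration.
\end{theorem}

\begin{proof}
We follow the classical blocking scheme for laws of the iterated logarithm, with
the length of a block measured by the $\Delta_n$. Write $w_n=c_nu_n$ and, for
$0\le s\le t$,
\[
\Pi(s,t)=\prod_{s<i\le t}(1-\Delta_i),\qquad\Theta(s,t)=\prod_{s<i\le t}\theta_i,
\qquad r(s,t)=\sum_{s<i\le t}r_i .
\]
Besides (\ref{theta}), we have $(1-\Delta_t)u_t\ge u_{t-1}-r_t$ and
$(1-\Delta_t)(u_t+r_t)\le u_{t-1}$. For the last inequality, note that
$\Delta_t=1$ unless $v_t=u_{t-1}-r_t$. Induction on $t$ gives
\begin{gather}
\Theta(s,t)u_s=\Pi(s,t)u_t\ge u_s-r(s,t),\label{F1}\\
\Pi(s,t)\big(u_t+r(s,t)\big)\le u_s.\label{F2}
\end{gather}
In particular $\Pi(s,t)w_t\le w_s$ for $1\le s\le t$. Given $a\in(0,1)$, let
$t_0=0$ and $t_{j+1}=\inf\{t>t_j:\Pi(t_j,t)<a\}$, stopping if the value $\infty$
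is reached. Note that $t_1=1$. The blocks are the sets
$I_j=\{n:t_j\le n<t_{j+1}\}$ with $j\ge1$ and $t_j<\infty$.

\medskip\noindent\emph{Step 1: the upper bound.}
Let $l\in I_j$ and $U=|M_l|+\sum_{t_j<i\le l}|R_i|$. By (\ref{F2}),
$\|U\|\le u_{t_j}/a$. For $t_j\le k\le l$, (\ref{drift}) gives
$M_k=\E(M_l-\sum_{k<i\le l}R_i\,|\G_k)$, so $|M_k|\le\E(U|\G_k)$. Apply Doob's
inequality to the submartingale $\Phi(a\E(U|\G_k)/u_{t_j})$, whose mean is at
most $1$, and let $l$ increase through $I_j$. We obtain
\begin{equation}\label{block}
\p\big(|M_k|\ge x\text{ for some }k\in I_j\big)\le\varphi\Big(\frac{u_{t_j}}{ax}\Big),\qquad x>0.
\end{equation}
If $u_{t_j}=0$, then $U=0$ and (\ref{block}) is trivial.

If there are finitely many blocks, (\ref{block}) shows that
$\sup_k|M_k|<\infty$ almost surely, so $c_nM_n\to0$. Suppose there are
infinitely many. For $j\ge1$, let $s<t_j$ be the largest index with
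$\Pi(s,t_j)<a$. Then $s\ge t_{j-1}$ and
$\sum_{s<n\le t_j}\Delta_n\ge1-\Pi(s,t_j)>1-a$. For $s<n\le t_j$ we have
$\Pi(n,t_j)\ge a$, and hence $w_n\ge aw_{t_j}$. Taking $x=\lambda/c_{t_j}$ in
(\ref{block}), we get
\[
\p\big(c_k|M_k|\ge\lambda\text{ for some }k\in I_j\big)
\le\varphi\Big(\frac{w_{t_j}}{a\lambda}\Big)
\le\frac1{1-a}\sum_{t_{j-1}<n\le t_j}\Delta_n\,\varphi\Big(\frac{w_n}{a^2\lambda}\Big).
\]
The sum over $j$ is at most $\Sigma(a^2\lambda)/(1-a)$. If $\lambda>\Lambda$,
this is finite for $a$ close to $1$. The Borel--Cantelli lemma then gives
$\limsup c_n|M_n|\le\lambda$ almost surely.

\medskip\noindent\emph{Step 2: a sparse sequence of times.}
If $\Lambda=0$, the proof is complete, so let $\Lambda>0$. We claim that there
are integers $1=\tau_0<\tau_1<\cdots$ and positive numbers $\ell_j\to\Lambda$
such that the quantities
\[
\eta_j:=\Pi(\tau_{j-1},\tau_j),\qquad q_j:=\min\big(1,\varphi(w_{\tau_j}/\ell_j)\big),\qquad j\ge1,
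\]
satisfy
\begin{equation}\label{sparse}
\eta_j\le\tfrac14,\qquad\eta_j\to0,\qquad q_j>0,\qquad\sum_jq_j=\infty.
\end{equation}

Fix $0<\lambda<\Lambda$ and choose $a$ with $\lambda/a<\Lambda$. For $n\in I_j$
we have $\Pi(t_j,n)\ge a$. So $aw_n\le w_{t_j}$ on $I_j$, and
$\sum_{n\in I_j}\Delta_n\le1+\log(1/a)$. Consequently
\[
\infty=\Sigma(\lambda/a)\le\big(1+\log(1/a)\big)\sum_j\varphi(w_{t_j}/\lambda).
\]
Thus there are infinitely many blocks, and
$\sum_j\min(1,\varphi(w_{t_j}/\lambda))=\infty$. For each $L\ge1$, this series
still diverges along some residue class of $j$ modulo $L$, and
$\Pi(t_j,t_{j+L})<a^L$. It follows that, given $n_0$ and $\eta>0$, we can find
times $n_0<n_1<\dots<n_k$ with
\[
\Pi(n_{i-1},n_i)\le\eta,\quad w_{n_i}>0\quad(1\le i\le k),\qquad
\sum_{i=1}^k\min\big(1,\varphi(w_{n_i}/\lambda)\big)\ge1 .
\]
Repeat this selection, starting each stage from the last time chosen. At stage
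$m$ use $\eta=4^{-m}$ and $\lambda=\lambda_m$, where $\lambda_m<\Lambda$ and
$\lambda_m\to\Lambda$. Put $\ell_j=\lambda_m$ for the times $\tau_j$ chosen at
stage $m$. This proves the claim.

\medskip\noindent\emph{Step 3: the extremal array.}
Let $\zeta_j$ be independent, with $\p(\zeta_j=1)=\p(\zeta_j=-1)=q_j/2$ and
$\p(\zeta_j=0)=1-q_j$. Since $q_j\Phi(\ell_j/w_{\tau_j})\le1$, we have
$\|\zeta_j\|\le w_{\tau_j}/\ell_j$. Define
\[
M_n=\theta_nM_{n-1}+\sum_{j\ge1}\one_{\{n=\tau_j\}}(1-\eta_j)\ell_jc_n^{-1}\zeta_j,
\]
with its natural filtration. The term added at time $\tau_j$ has norm at most
$(1-\eta_j)u_{\tau_j}$. Suppose that $\|M_{\tau_{j-1}}\|\le u_{\tau_{j-1}}$,
which is true for $j=1$. Then (\ref{F1}) gives $\|M_n\|\le u_n$ for
$\tau_{j-1}\le n<\tau_j$, and
$\|M_{\tau_j}\|\le\eta_ju_{\tau_j}+(1-\eta_j)u_{\tau_j}$. Hence $\|M_n\|\le u_n$
for all $n$. Also $\|R_n\|=(1-\theta_n)\|M_{n-1}\|\le r_n$, so the array lies in
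$\A_\Phi(u,r)$.

Given the past, with probability at least $q_j/2$ we have $\zeta_j\ne0$ and
$\zeta_jM_{\tau_j-1}\ge0$. On that event
$c_{\tau_j}|M_{\tau_j}|\ge(1-\eta_j)\ell_j$. By (\ref{sparse}) and L\'evy's
lemma, this happens infinitely often almost surely. So
$\limsup c_n|M_n|\ge\Lambda$.
\end{proof}

\begin{corollary}\label{slln}
Let $p\ge1$ and $c_n\to0$. Then $c_nM_n\to0$ almost surely for every array in
$\A_p(u,r)$ if and only if
\begin{equation}\label{test}
\sum_{n\ge1}c_n^p\big(u_n^p-(u_{n-1}-r_n)_+^p\big)<\infty .
\end{equation}
\end{corollary}

\begin{proof}
Here $\Sigma(\lambda)=\lambda^{-p}\sum_n\Delta_nc_n^pu_n^p$, and
$\Delta_nu_n^p\le u_n^p-v_n^p\le p\Delta_nu_n^p$. So $\Lambda=0$ if (\ref{test})
holds, and $\Lambda=\infty$ otherwise.
\end{proof}

\begin{remark}
Corollary \ref{slln} contains the strong law in Theorem \ref{old}. Under the
hypotheses of that law, the right side of (\ref{contains}) is bounded in $N$ for
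a large fixed $n$, so the true norms satisfy (\ref{test}). The condition
$c_n\to0$ costs nothing: without it, those hypotheses force $M_n=0$ for all $n$.
\end{remark}

Theorem \ref{old} also involves the diagonal entries $D_{n,n}$, which do not
appear in (\ref{test}). The next result shows that bounds on their norms cannot
help. No sufficient condition expressed by upper bounds on $\|M_n\|_p$,
$\|R_n\|_p$ and $\|D_{n,n}\|_p$ covers a single array that (\ref{test}) misses.
For $p=2$, orthogonality extends this to bounds on all the moments
$\E|S_{n,k}|^2$.

\begin{theorem}\label{converse}
Let $p\ge1$ and $c_n\to0$. Consider an array whose norms $u_n=\|M_n\|_p$,
$r_n=\|R_n\|_p$ and $d_n=\|D_{n,n}\|_p$ are finite, and for which (\ref{test})
fails. Then there is an array $\{D'_{n,i}\}$ with a common filtration such that
\[
\|M'_n\|_p\le u_n,\qquad\|R'_n\|_p\le r_n,\qquad\|D'_{n,n}\|_p\le d_n,\qquad n\ge1,
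\]
and $\limsup_nc_n|M'_n|=\infty$ almost surely.
\end{theorem}

\begin{proof}
Here $\Lambda=\infty$. Take $\tau_j,\ell_j,\eta_j,q_j,\zeta_j$ from the proof of
Theorem \ref{limsup}, and further independent symmetric signs $\eps_n$. Fix
$j\ge1$ and write $t=\tau_j$, so that $u_t>0$. We first construct a sequence
\[
H^{(j)}_n=\sum_{\tau_{j-1}<i\le n}(b_i+\eps_ig_i),\qquad\tau_{j-1}\le n\le t,
\]
with $b_i$ deterministic and $(g_i)$ independent of the signs, such that
\begin{equation}\label{bump}
|b_n|\le r_n,\quad\|g_n\|_p\le d_n,\quad\|H^{(j)}_n\|_p\le Cu_n,\quad
\p\big(|H^{(j)}_t|\ge u_t/C\big)\ge1/C .
\end{equation}
The constant $C\ge1$ will depend only on $p$.

Let $s$ be the largest index in $[\tau_{j-1},t)$ with $u_s\le u_t/2$, or
$s=\tau_{j-1}$ if there is none. Put $b_n=g_n=0$ for $\tau_{j-1}<n\le s$. Since
$u_n>u_t/2$ for $s<n\le t$, the third condition in (\ref{bump}) only requires
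that $\|H^{(j)}_n\|_p$ be bounded by a multiple of $u_t$.

If $r(s,t)\ge u_t/4$, take $g_n=0$ and $b_n=r_nu_t/(4r(s,t))$ for $s<n\le t$.
Then $0\le H^{(j)}_n\le H^{(j)}_t=u_t/4$, and (\ref{bump}) holds.

Suppose now that $r(s,t)<u_t/4$. Then $u_s\le u_t/2$. Indeed, if
$s=\tau_{j-1}$, then (\ref{F1}) gives $u_s\le\eta_ju_t+r(s,t)<u_t/2$. It follows
that
\[
\Big\|\sum_{s<n\le t}D_{n,n}\Big\|_p\ge u_t-u_s-r(s,t)\ge u_t/4 .
\]
By (\ref{burk}), there are numbers $e_n\in[0,d_n]$ with
$(\sum_{s<n\le t}e_n^{\bar p})^{1/\bar p}=\kappa:=u_t/(4C_p)$. Take $b_n=0$.
\begin{itemize}
\item If $p\ge2$, let $g_n=e_n$. Then $\|H^{(j)}_n\|_p\le C_p\kappa$ by
(\ref{burk}). The variable $H^{(j)}_t$ has second moment $\kappa^2$ and fourth
moment at most $3\kappa^4$. The Paley--Zygmund inequality gives
$\p(|H^{(j)}_t|\ge\kappa/2)\ge3/16$.
\item If $p<2$, let $g_n=\kappa\one_{\{J_j=n\}}$, where $J_j$ is a random index
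with $\p(J_j=n)=(e_n/\kappa)^p$, independent of everything else. Then
$\|g_n\|_p=e_n$ and $|H^{(j)}_n|\le\kappa=|H^{(j)}_t|$.
\end{itemize}
This proves (\ref{bump}).

Put $\xi_j=q_j^{-1/p}\zeta_j$, so that $\|\xi_j\|_p=1$. Define $M'_1=0$ and
\[
M'_n=\Theta(\tau_{j-1},n)M'_{\tau_{j-1}}+\xi_jH^{(j)}_n,\qquad\tau_{j-1}<n\le\tau_j.
\]
For $n\ge1$, let $\F_n$ be generated by all the $\zeta_j$ and $J_j$ and by
$\eps_1,\dots,\eps_n$. The sequence $(M'_n)$ is centered and adapted. By
(\ref{embed}), for $\tau_{j-1}<n\le\tau_j$,
\[
R'_n=-(1-\theta_n)\Theta(\tau_{j-1},n-1)M'_{\tau_{j-1}}+\xi_jb_n,\qquad
D'_{n,n}=\xi_j\eps_ng_n .
\]
From (\ref{F1}), (\ref{bump}) and $\eta_j\le1/4$, induction gives
$\|M'_{\tau_j}\|_p\le2Cu_{\tau_j}$. Then (\ref{F1}) and (\ref{theta}) give
\[
\|M'_n\|_p\le3Cu_n,\qquad\|R'_n\|_p\le(2C+1)r_n,\qquad\|D'_{n,n}\|_p\le d_n.
\]
The variable $\xi_jH^{(j)}_{\tau_j}$ is symmetric and independent of
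$(M'_n)_{n\le\tau_{j-1}}$, and $q_j^{-1/p}w_{\tau_j}\ge\ell_j$. Hence
\[
\p\big(c_{\tau_j}|M'_{\tau_j}|\ge\ell_j/C\;\big|\;M'_n,\ n\le\tau_{j-1}\big)\ge q_j/(2C).
\]
Since $\ell_j\to\infty$, L\'evy's lemma gives $\limsup c_n|M'_n|=\infty$ almost
surely. Dividing the array by $3C$ completes the proof.
\end{proof}

In practice one often has bounds on the individual entries. The series tests
then take the following form.

\begin{proposition}\label{entries}
Suppose that the rows have a common filtration, and let $\delta_n\ge0$.
\begin{enumerate}
\item[(i)] Let $p\ge1$. If $\|D_{n,i}\|_p\le1$ for $i\le n$,
$\|D_{n,i}-D_{n-1,i}\|_p\le\delta_n$ for $i<n$, and
\[
\sum_nc_n^p\,n^{\max(p/2,1)}\big(n^{-1}+\delta_n\big)<\infty,
\]
then $c_nM_n\to0$ almost surely.
\item[(ii)] If $|D_{n,i}|\le1$ for $i\le n$ and
$|D_{n,i}-D_{n-1,i}|\le\delta_n$ for $i<n$, then almost surely
\[
\limsup_{n\to\infty}\frac{|M_n|}{\sqrt{2n\log T_n}}\le1,\qquad\text{where }
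T_n:=1+\sum_{k=1}^n\big(k^{-1}+\delta_k\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Both $M_n$ and $R_n$ are sums of martingale differences. In (i), (\ref{burk})
allows us to take $u_n=C_pn^{1/\bar p}$ and $r_n=\delta_nu_n$. Then
$\Delta_n\le(u_n-u_{n-1}+r_n)/u_n\le n^{-1}+\delta_n$. The hypothesis gives
$c_n\to0$ and $\Lambda=0$.

For (ii), fix $\gamma\in(0,1)$. Hoeffding's lemma gives
$\E e^{xM_n}\le e^{nx^2/2}$ for all real $x$. Integrating $x$ against the normal
law $N(0,\gamma/n)$, we get $\E e^{\gamma M_n^2/(2n)}\le(1-\gamma)^{-1/2}$. The
same holds for $R_n/\delta_n$ when $\delta_n>0$. So the array lies in
$\A_\Phi(u,r)$ with
\[
\Phi(x)=(1-\gamma)^{1/2}(e^{\gamma x^2/2}-1),\qquad u_n=\sqrt n,\qquad r_n=\delta_n\sqrt n.
\]
As before, $\Delta_n\le T_n-T_{n-1}$. For $c_n=(2n\log T_n)^{-1/2}$,
\[
\Sigma(\lambda)\le(1-\gamma)^{-1/2}\sum_n\frac{T_n-T_{n-1}}{T_n^{\gamma\lambda^2}-1},
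\]
which is finite when $\gamma\lambda^2>1$. Apply Theorem \ref{limsup} and let
$\gamma\to1$.
\end{proof}

\begin{remark}
Take $p=2$ and $c_n=1/n$ in (i). The condition is $\sum_n\delta_n/n<\infty$,
which allows $\delta_n=(\log n)^{-2}$. With the same moment estimates,
(\ref{oldcond}) asks for $\sum_n\delta_n/\sqrt n<\infty$.

In (ii), symmetric signs attain the constant $1$ at both extremes. For
$\delta_n=0$ this is the law of the iterated logarithm. For $\delta_n=2$ it is
the law of the single logarithm for independent rows \cite{hw}. For related laws
with independent summands, see \cite{lw} on weighted sums and \cite{gjs} on
delayed sums.
\end{remark}

\section{Kernel regression with Markov data}

We now apply Theorem \ref{ineq} to the regression model of
\cite[Section~2]{atchade}. Let $\{(X_i,Y_i),\,i\ge0\}$ be $\Real^2$-valued, with
natural filtration $(\F_i)$. Given $\F_{i-1}$, the variable $X_i$ has law
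$P(X_{i-1},\cdot)$, where $P$ is a Markov kernel with invariant density $\pi$.
Given $\F_{i-1}$ and $X_i$, the response $Y_i$ has law $q(X_i,\cdot)$ for a
fixed kernel $q$. The initial law is arbitrary. For a measurable function $\psi$
and a point $x_0\in\Real$, put
\[
\hat r_{n,\psi}(x_0)=\frac1{nh_n}\sum_{i=1}^n\psi(Y_i)K\Big(\frac{x_0-X_i}{h_n}\Big).
\]
The Nadaraya--Watson estimator is the ratio of these averages for $\psi(y)=y$
and $\psi=1$. Write $m(x)=\int\psi(y)q(x,dy)$,
$\sigma^2(x)=\int\psi^2(y)q(x,dy)$ and $\pi(f)=\int f(x)\pi(x)dx$. Below, $C$
stands for finite constants that may change from line to line. The assumptions
are as follows.

\begin{itemize}
\item[\textbf{B1}] $P$ is $\phi$-irreducible and aperiodic, and
$PV\le\lambda_0V+b\one_{\mathcal C}$ for some $V:\Real\to[1,\infty)$,
$\lambda_0\in(0,1)$, $b<\infty$ and small set $\mathcal C$.
\item[\textbf{B2}] $\sigma^2\le CV$, and $x\mapsto\pi(x)m(x)$ is continuous at $x_0$.
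\item[\textbf{B3}] $K$ is a bounded Lipschitz probability density, and
$|z|K(z)\to0$ as $|z|\to\infty$.
\item[\textbf{B4}] $h_n\sim n^{-\beta}$ and $h_n/h_{n-1}=1+O(1/n)$.
\end{itemize}

By \cite[Chapters~14--16]{mt}, B1 implies that $\pi(V)<\infty$ and that, for
some $\rho<1$,
\begin{equation}\label{geo}
|P^lf(x)-\pi(f)|\le C\rho^lV^{1/2}(x)\qquad\text{for all }l\ge0,\ x\in\Real,\ |f|\le V^{1/2}.
\end{equation}
In \cite{atchade}, consistency is obtained for $\beta<1/4$, assuming in addition
that $\E V(X_0)<\infty$ and that $(1+|x|)\int|\psi(y)|q(x,dy)\le CV^{1/2}(x)$.
The second part of B4 is not listed there, but it is used in the proof, in the
form $|h_n^{-1}-h_{n-1}^{-1}|=O(n^{\beta-1})$.

\begin{theorem}\label{kernel}
Under B1--B4 with $0<\beta<1/2$, we have
$\hat r_{n,\psi}(x_0)\to\pi(x_0)m(x_0)$ almost surely. For every
$\beta\in(1/2,1)$, there is a model satisfying B1--B4 in which
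$|\hat r_{n,\psi}(x_0)|\to\infty$ in probability.
\end{theorem}

\begin{proof}
Let $\beta<1/2$. Since $nh_n\to\infty$ and $K$ is bounded, the event of
convergence depends only on $\{(X_i,Y_i),\,i>k\}$, for any $k$. Its probability
therefore differs from that in the stationary model by at most the total
variation distance between $\pi$ and the law of $X_k$. This distance tends to
zero by (\ref{geo}) and dominated convergence. So we may assume stationarity.

Let $N\ge2$, and let $G_n$, $N\le n\le2N$, be measurable functions with
$|G_n|\le\alpha$ and $|G_n-G_{n-1}|\le\delta$. Put
$U_n=\sum_{i=1}^n\{\psi(Y_i)G_n(X_i)-\pi(mG_n)\}$. We claim that
\begin{equation}\label{claim}
\E\Big[\max_{N\le n\le2N}U_n^2\Big]\le CN\alpha(\alpha+N\delta),
\end{equation}
with $C$ independent of $N$, $\alpha$, $\delta$ and the $G_n$. Set $G_n=G_N$ for
$n<N$ and $G_n=G_{2N}$ for $n>2N$. As in \cite{atchade}, we use the Poisson
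equation. Define
\begin{gather*}
g_n=\sum_{l\ge1}\big(P^l(mG_n)-\pi(mG_n)\big),\\
D_{n,i}=\psi(Y_i)G_n(X_i)-\pi(mG_n)+g_n(X_i)-g_n(X_{i-1}).
\end{gather*}
Since $|m|\le\sigma\le CV^{1/2}$, (\ref{geo}) gives $|g_n|\le C\alpha V^{1/2}$
and $|g_n-g_{n-1}|\le C\delta V^{1/2}$. Also $g_n-Pg_n=P(mG_n)-\pi(mG_n)$, so
$\E(D_{n,i}|\F_{i-1})=0$. By B2 and $\pi(V)<\infty$, we have
$\|D_{n,i}\|_2\le C\alpha$ and $\|D_{n,i}-D_{n-1,i}\|_2\le C\delta$. The array
therefore lies in $\A_2(u,r)$ with $u_n=C\alpha\sqrt n$ and
$r_n=C\delta\sqrt n$. From (\ref{strong}) and (\ref{product}) with $c_n=1$,
\[
\E\Big[\max_{N\le n\le2N}M_n^2\Big]\le4\Big(u_{2N}^2+2\sum_{k=N+1}^{2N}u_{k-1}r_k\Big)
\le CN\alpha(\alpha+N\delta).
\]
Each of the $N+1$ remainders $U_n-M_n=g_n(X_0)-g_n(X_n)$ has second moment at
most $C\alpha^2$. This proves (\ref{claim}).

We split $K$ into pieces for which the product $\alpha\delta$ is of order $1/N$.
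Let $L=\lceil\log_2\sqrt N\rceil$, $\chi_{-1}=0$ and
$\chi_l(z)=\min(1,(2-2^{-l}|z|)_+)$ for $l\ge0$. Write
$K=\sum_{l=0}^{L+1}K_l$, where
\[
K_l=K(\chi_l-\chi_{l-1})\quad(0\le l\le L),\qquad K_{L+1}=K(1-\chi_L).
\]
For $l\ge1$, $K_l$ vanishes on $|z|\le2^{l-1}$. So $|K_l|\le C2^{-l}$ by B3. We
apply (\ref{claim}) to $G_n(x)=K_l((x_0-x)/h_n)$ with $\alpha=C2^{-l}$.

For $l\le L$, the functions $K_l$ have uniformly bounded Lipschitz constants,
and $K_l$ vanishes on $|z|\ge2^{l+1}$. By B4, the points $z=(x_0-x)/h_n$ and
$z'=(x_0-x)/h_{n-1}$ satisfy $|z-z'|\le C\min(|z|,|z'|)/N$. So we may take
$\delta=C2^l/N$. For $l=L+1$ we have $\alpha\le CN^{-1/2}$, and we take
$\delta=2\alpha$. In every case the right side of (\ref{claim}) is at most $CN$.
Summing over $l$ and dividing by $nh_n$ gives
\[
\Big\|\max_{N\le n\le2N}\big|\hat r_{n,\psi}(x_0)-\E\hat r_{n,\psi}(x_0)\big|\Big\|_2
\le CN^{\beta-1/2}\log N .
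\]
This is summable over $N=2,4,8,\dots$, so
$\hat r_{n,\psi}(x_0)-\E\hat r_{n,\psi}(x_0)\to0$ almost surely. Finally, the
function $\pi m$ is integrable and continuous at $x_0$. For such a function and
a kernel satisfying B3, Bochner's lemma \cite[Theorem~1A]{parzen} gives
\[
\E\hat r_{n,\psi}(x_0)=\frac1{h_n}\int K\Big(\frac{x_0-x}{h_n}\Big)m(x)\pi(x)dx
\longrightarrow\pi(x_0)m(x_0).
\]

Now let $1/2<\beta<1$ and $h_n=n^{-\beta}$. Choose $\gamma\in(0,1)$ with
$\beta(1+\gamma)>1$. Let the $X_i$ be independent and uniform on $[-1,1]$. Let
$q(x,\cdot)$ be the centered normal law with variance $|x|^{-\gamma}$, or
variance $1$ when $x=0$. Take $x_0=0$, $\psi(y)=y$ and $K(z)=(1-|z|)_+$. Then
$m=0$, and B1--B4 hold with $V=1+\sigma^2$ and $\mathcal C=\Real$. Given the
$X_i$, the variable $\hat r_{n,\psi}(0)$ is centered normal with variance at
least
\[
\tfrac14(nh_n)^{-2}h_n^{-\gamma}\,\#\{1\le i\le n:|X_i|\le h_n/2\}.
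\]
The count is binomial with mean $nh_n/2\to\infty$. So, with probability tending
to one, the variance exceeds $n^{\beta(1+\gamma)-1}/16$, which tends to
infinity. This proves the second assertion.
\end{proof}

\begin{remark}
Theorem \ref{kernel} does not decide the case $\beta=1/2$. The example uses the
fact that B2 allows $\pi\sigma^2$ to be unbounded near $x_0$. Under stronger
local assumptions smaller bandwidths can be used; see \cite{de} for independent
data.
\end{remark}

\end{document}
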